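# Removing the Union Bound from Gaussian Identification with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stopping rules for best-arm identification and its generalizations are usually calibrated by a union bound over the wrong answers. This correction is known to be unnecessary for ranking Gaussian means from a fixed sample with known covariance, and the case of unknown variances was left open. We settle it for general identification problems and under optional stopping. For i.i.d. Gaussian vectors with unknown covariance, the largest generalized likelihood ratio among the wrong answers is no more likely to cross a boundary than that of a single $R$-dimensional Hotelling test, where $R$ is the rank of the problem. The bound involves neither the number of answers nor the dimension, allows non-convex answer regions, and is attained. In particular, any two-sided sequential $t$-test certifies the best of arbitrarily many arms at its nominal level. For fixed samples of unequal sizes, we also show that the posterior probability of being best needs no correction for the number of arms.

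## 1 Introduction

In a pure exploration problem, a learner gathers noisy measurements of a mean vector until it can answer a question about that vector. The question may be which arm is best, which model has the smallest risk under a fairness constraint, or which move is safest in a game. Since the answer is chosen by looking at the data, the usual analysis pays for every answer that might have been chosen. With $M$ answers, the stopping threshold then contains $\log((M-1)/\delta)$ in place of $\log(1/\delta)$. For combinatorial questions, $\log M$ can be linear in the dimension.

We ask whether this price is real when the same measurements are repeated at every round, as when competing models are evaluated on a common stream of examples. In such applications the scores are correlated, their covariance is *unknown*, and there may be more competitors than examples.

Formally, the learner observes i.i.d. vectors $X_1,X_2,\dots\sim\mathcal N(\mu,\Sigma)$ in $\mathbb R^K$, with $\mu$ and $\Sigma\succ0$ both unknown. This covers any fixed design that is repeated at each round. For instance, $X_t$ can be the least-squares estimate from round $t$ of a linear bandit with arm-dependent Gaussian noise. An *identification problem* is a finite family $(C_i)_{i\in I}$ of pairwise disjoint, open, proper subsets of $\mathbb R^K$. Answer $i$ is *wrong* if $\mu\notin C_i$. A procedure consists of a stopping time $\tau$ and an answer $\hat\imath$ computed from $X_1,\dots,X_\tau$.

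**Definition 1 ($\delta$-correct).** Let $\delta\in(0,1)$. A procedure is $\delta$-correct if $\mathbb P_{\mu,\Sigma}(\tau<\infty,\ \mu\notin C_{\hat\imath})\le\delta$ for every $\mu\in\mathbb R^K$ and every $\Sigma\succ0$.

We study the generalized likelihood ratio (GLR) stopping rule. Our main result (Theorem 4) compares the statistics of all the wrong answers, at all times, with those of one null hypothesis fixed in advance. It characterizes the thresholds that are $\delta$-correct for all problems of a given rank (Corollary 5). It also yields an explicit, asymptotically optimal rule whose threshold depends on neither $|I|$ nor $K$ (Theorem 7). The proof runs time backwards: deleting an observation turns a ball into a random tangent disc, and isoperimetry on the sphere controls where that disc can lie.

A separate argument covers fixed samples in which the arms have different sample sizes and different unknown variances (Theorem 8 and Corollary 9).

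**Related work.** Gutmann and Maymin (1987) showed that a two-sided test between the two largest observations verifies the winner in log-concave location models, with no correction for multiplicity. Hung and Fithian (2019) extended this to Schur-concave exponential families, and they review earlier variants for scale and location-scale models. Goldwasser et al. (2025) treated independent Gaussians with unequal known variances, and listed unknown variances as future work. Sood (2025) treated top-$m$ sets under an arbitrary known covariance. These results concern rankings at a fixed sample size. Their difficulty with unknown variances is that every comparison is studentized differently, and among many estimated variances some will be far too small.

Sequential thresholds rely on union bounds, both for known variances (Garivier and Kaufmann, 2016) and for unknown variances or covariances (Jourdan et al., 2023; Saad et al., 2023). Kaufmann and Koolen (2021) introduced the rank of an identification problem and used it to replace the number of arms in the iterated logarithm term. The leading term of their threshold remains $\log((M-1)/\delta)$. The origin of that factor is examined by de Heide (2026). These thresholds allow adaptive sampling of the arms, which ours do not. Anytime-valid leaderboards (Khosravi and Huo, 2026) certify many comparisons simultaneously and also correct for multiplicity.

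For a single hypothesis, sequential $t$-tests based on invariant mixtures go back to Lai (1976). See Wang and Ramdas (2025) for a recent account, and Pérez-Ortiz et al. (2024) and Lindon (2026) for multivariate versions. We use such a mixture to make our thresholds explicit.

## 2 Identification Problems and GLR Statistics

We define the rank in Section 2.1, state the lower bound in Section 2.2, and describe the stopping rule in Section 2.3.

### 2.1 Rank

A *flat* is a non-empty affine subspace.

**Definition 2 (Rank).** Let $1\le R\le K$. A problem has rank at most $R$ if, for every $i\in I$, every point outside $C_i$ belongs to a flat of codimension $R$ that is disjoint from $C_i$.

In words, whenever an answer is wrong, the values of $R$ linear forms suffice to prove it. The definition of Kaufmann and Koolen (2021) corresponds to forms that are coordinates. Every problem has rank at most $K$, and the rank is often much smaller.

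- **Convex problems** have rank one, by the separation theorem. They include the best arm, the top-$m$ set, the full ranking, the signs of the means, and the best action of a linear or combinatorial bandit.
- **The best feasible arm** under $m$ constraints on mean costs has rank at most $m+1$. An arm is refuted by one of its own costs, or by the $m$ costs of a competitor together with the difference of their rewards.
- **The maximin action** against $m$ possible replies has rank at most $m$. An action is refuted by the differences between one of its payoffs and the $m$ payoffs of a competitor.
- **The best arm for a continuous utility** of $m$ mean metrics has rank at most $2m$.

In the last three examples the sets $C_i$ are not convex in general.

### 2.2 Lower Bound

For a positive semi-definite matrix $V$, let $\|x\|_{V^{-1}}=\inf\{|v|:V^{1/2}v=x\}$, where $|\cdot|$ is the Euclidean norm and $\inf\emptyset=+\infty$.

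**Lemma 3.** Let $\mu\in C_i$, and set
$$
D=\inf_{\lambda\notin C_i}\|\mu-\lambda\|_{\Sigma^{-1}},\qquad T^\star=\frac{2}{\log(1+D^2)} .
$$
Every $\delta$-correct procedure satisfies $\mathbb E_{\mu,\Sigma}[\tau]\ge T^\star\log(1/(2.4\delta))$.

This is the standard change-of-measure bound (Appendix D). The logarithm in $T^\star$ appears because the closest alternative has an inflated covariance, as computed by Jourdan et al. (2023) for independent arms.

### 2.3 GLR Stopping Rule

Let $\bar X_n$ be the sample mean and $V_n=\frac1{n-1}\sum_{t\le n}(X_t-\bar X_n)(X_t-\bar X_n)^\top$. The *studentized margin* and the GLR statistic of answer $i$ are
$$
T_n(i)=\sqrt n\,\inf_{\lambda\notin C_i}\|\bar X_n-\lambda\|_{V_n^{-1}},
\qquad
Z_n(i)=\frac n2\log\Big(1+\frac{T_n(i)^2}{n-1}\Big).
$$
When $n>K$, the statistic $Z_n(i)$ is the log-likelihood ratio against $\{\mu\notin C_i\}$, with the covariance maximized out. The definition remains useful for $R<n\le K$. Indeed, the distance from $\bar X_n$ to a flat $\{\lambda:B\lambda=p\}$ is $\|B\bar X_n-p\|_{(BV_nB^\top)^{-1}}$, which involves only an $R\times R$ matrix. In best-arm identification, $T_n(i)$ is the positive part of the smallest paired $t$-statistic between arm $i$ and another arm.

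At most one answer has a positive margin at any time. Given a boundary $b=(b_n)_{n>R}$ with values in $[0,+\infty]$, the GLR rule stops at
$$
\tau_b=\inf\Big\{n>R:\ \max_{i\in I}T_n(i)>b_n\Big\}
\tag{1}
$$
and returns the maximizer. Taking $b_n=+\infty$ at all but one time, or at all but finitely many, gives fixed-sample and group sequential tests.

## 3 Exact Calibration of the Thresholds

The rule (1) can err only if the boundary is crossed by
$$
W_n=\max_{i:\ \mu\notin C_i}T_n(i),
$$
where $W_n=0$ if no answer is wrong. We control this process in Section 3.1 and derive explicit thresholds in Section 3.2.

### 3.1 Comparison with a Single Test

Let $(H_n)_{n>R}$ be the *Hotelling process*, that is, the statistic $\sqrt n\|\bar X_n\|_{V_n^{-1}}$ computed from i.i.d. $\mathcal N(0,I_R)$ vectors. The variable $\frac{n-R}{R(n-1)}H_n^2$ has the $F_{R,n-R}$ distribution. For $R=1$, $H_n$ is the absolute value of Student's statistic.

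**Theorem 4.** For every problem of rank at most $R$, every $\mu\in\mathbb R^K$, every $\Sigma\succ0$ and every boundary $b$,
$$
\mathbb P_{\mu,\Sigma}\big(\exists n>R:\ W_n>b_n\big)\ \le\ \mathbb P\big(\exists n>R:\ H_n>b_n\big).
$$

The proof is in Appendices B and C. In suitable coordinates on $\mathbb R^n$, the margin at time $n+1$ is the radius of the largest ball centered at the origin that fits in a wrong region. Up to a constant factor, the margin at time $n$ is the radius of the largest disc that fits in a wrong region and is tangent to the unit sphere at a uniform random point. Discs in different regions cannot intersect, so their points of tangency are far apart. A packing inequality then shows that the worst case is the complement of a single flat. Iterating this comparison backwards in time gives the theorem.

**Corollary 5.** The rule (1) is $\delta$-correct for all problems of rank at most $R$ if and only if
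$$
\mathbb P(\exists n>R:\ H_n>b_n)\le\delta .
$$
For $R=1$, this condition is already necessary for best-arm identification with two arms.

For a fixed $n\ge2$, the empirical winner can therefore be declared best as soon as it beats every other arm in an unadjusted two-sided paired $t$-test of level $\delta$. With $n=30$ and $\delta=0.05$, the critical value is $2.05$ for every $K$. A union bound over $1000$ competitors gives about $4.5$. The two-sided level is needed even on instances with a unique best arm (Appendix C).

Theorem 4 also contains the case of a known covariance. Let $W_n^\Sigma$ be defined as $W_n$, with $\Sigma$ in place of $V_n$.

**Corollary 6.** Let $\chi_n=|G_1+\dots+G_n|/\sqrt n$, with $G_t$ i.i.d. $\mathcal N(0,I_R)$. For every problem of rank at most $R$ and every boundary $(b_n)_{n\ge1}$,
$$
\mathbb P_{\mu,\Sigma}(\exists n\ge1:\ W^\Sigma_n>b_n)\le\mathbb P(\exists n\ge1:\ \chi_n>b_n).
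$$

Here $(W_n^\Sigma)^2$ is twice a log-likelihood ratio. Thus the $\chi^2_R$ calibration of Wilks' theorem is valid in finite samples, even though the hypothesis is selected from the data.

### 3.2 Explicit Thresholds and Sample Complexity

For $g>0$ and $z\ge0$, define
$$
B_n(z;g)=\frac{(1+ng)^{(n-R)/2}}{(1+ng\,e^{-2z/n})^{n/2}},
\qquad
E_n(z)=\sum_{k\ge0}\frac{B_n(z;e^{-k})}{(k+1)(k+2)} .
$$
The function $E_n$ is continuous and increasing, and $E_n(0)<1$. We set $c_R(n,\delta)=\sup\{z\ge0:E_n(z)\le1/\delta\}$.

**Theorem 7.** Consider a problem of rank at most $R$. Let $\tau_\delta$ be the first $n>R$ such that $\max_iZ_n(i)>c_R(n,\delta)$, and return the maximizer. This procedure is $\delta$-correct. For all $\mu\in\bigcup_iC_i$ and $\Sigma\succ0$, it satisfies
$$
\lim_{\delta\to0}\frac{\mathbb E_{\mu,\Sigma}[\tau_\delta]}{\log(1/\delta)}=T^\star .
$$
Moreover, for fixed $R$ and $\delta$, we have $c_R(n,\delta)\le(2+o(1))\log\log n$ as $n\to\infty$.

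A union bound reaches the same limit as $\delta\to0$. The gain is at every fixed $\delta$, where the union bound would use $c_R(n,\delta/(|I|-1))$.

## 4 Unequal Sample Sizes

In the setting of Goldwasser et al. (2025), the arms are independent and have different sample sizes, so their observations cannot all be paired. For fixed samples and polyhedral answers, it is enough that the variance estimates be independent of the means. In this section,
$$
C_i=\{x:\ \ell(x)>0\text{ for all }\ell\in L_i\},
$$
where $L_i$ is a finite set of non-constant affine functions.

**Theorem 8.** Let $X\sim\mathcal N(\mu,\Gamma)$ with $\Gamma\succ0$. Let $(Q_\ell)$ be a family of non-negative random variables, independent of $X$, such that $\mathbb P(\ell(X)-\ell(\mu)>Q_\ell)\le\delta/2$ for each $\ell$. Then every wrong answer $i$ satisfies
$$
\mathbb P\big(\ell(X)>Q_\ell\text{ for all }\ell\in L_i\big)\le\delta\,\mathbb P(X\in C_i).
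$$
In particular, the probability that some wrong answer passes all its tests is at most $\delta$.

The critical values $Q_\ell$ may depend on each other in any way. The guarantee holds conditionally on the selected answer, which is the form sought in the rank verification literature.

Now suppose that the arms are independent, and that arm $a$ is observed $n_a\ge2$ times with unknown variance $\sigma_a^2$. Let $X_a$ and $s_a^2$ be its sample mean and unbiased sample variance. Under the prior $\prod_a\sigma_a^{-1}d\mu_a\,d\sigma_a$, the posterior $\Pi$ of the mean vector is the law of $(X_a+s_at_a/\sqrt{n_a})_a$, where the $t_a$ are independent Student variables with $n_a-1$ degrees of freedom. The two-sided Behrens–Fisher test of level $\delta$ concludes that $\ell(\mu)>0$ when $\Pi(\ell>0)>1-\delta/2$.

**Corollary 9.** The probability that some wrong answer $i$ passes the Behrens–Fisher tests of all $\ell\in L_i$ is at most $\delta$. Consequently, for any number of arms and all means, variances and sample sizes,
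$$
\mathbb P\big(\exists i:\ \mu\notin C_i\ \text{ and }\ \Pi(C_i)>1-\delta/2\big)\le\delta .
$$

The validity of a single Behrens–Fisher test was observed numerically by Robinson (1976) and proved by Taraldsen (2026). Theorem 8 carries it over to the selected answer.

## 5 Conclusion

For Gaussian observations from a repeated design, a GLR stopping rule can be calibrated as if it tested one hypothesis whose dimension is the rank of the problem. This holds for an unknown covariance and for every boundary, and it cannot be improved over the class of problems of that rank.

The proof uses the exchangeability of the rounds, so it does not cover sampling rules that adapt to the data. It also uses the disjointness of the answer regions, so it does not cover the search for an $\varepsilon$-good arm. We leave exact calibration in these two settings open.

## References

- Y. Chikuse. The matrix angular central Gaussian distribution. *J. Multivariate Anal.*, 1990.
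- R. de Heide. Where does the union bound go? Best-arm identification and strong FWER control. arXiv:2608.19903, 2026.
- A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.*, 1983.
- A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
- J. Goldwasser, W. Fithian and G. Hooker. Gaussian rank verification. arXiv:2501.14142, 2025.
- S. Gutmann and Z. Maymin. Is the selected population the best? *Ann. Statist.*, 1987.
- K. Hung and W. Fithian. Rank verification for exponential families. *Ann. Statist.*, 2019.
- M. Jourdan, R. Degenne and E. Kaufmann. Dealing with unknown variances in best-arm identification. *ALT*, 2023.
- T. Kamae, U. Krengel and G. L. O'Brien. Stochastic inequalities on partially ordered spaces. *Ann. Probab.*, 1977.
- E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
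- E. Kaufmann and W. M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. *JMLR*, 2021.
- H. Khosravi and X. Huo. Rank confidence sequences: anytime-valid leaderboards. arXiv:2609.32211, 2026.
- T. L. Lai. On confidence sequences. *Ann. Statist.*, 1976.
- M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- M. Lindon. Anytime-valid inference in linear models with clustered outcomes. arXiv:2610.25613, 2026.
- M. F. Pérez-Ortiz, T. Lardy, R. de Heide and P. Grünwald. E-statistics, group invariance and anytime-valid testing. *Ann. Statist.*, 2024.
- G. K. Robinson. Properties of Student's $t$ and of the Behrens–Fisher solution to the two means problem. *Ann. Statist.*, 1976.
- E. M. Saad, G. Blanchard and N. Verzelen. Covariance-adaptive best arm identification. *NeurIPS*, 2023.
- A. Sood. Powerful rank verification for multivariate Gaussian data with any covariance structure. arXiv:2503.01065, 2025.
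- G. Taraldsen. Validity of the Behrens–Fisher solution. arXiv:2611.06987, 2026.
- H. Wang and A. Ramdas. Anytime-valid t-tests and confidence sequences for Gaussian means with unknown variance. *Sequential Analysis*, 2025.

## Appendix A. Outline and Notation

- Appendix B proves a deterministic inequality for tangent discs.
- Appendix C deduces Theorem 4 and Corollaries 5 and 6.
- Appendix D proves Lemma 3 and Theorem 7.
- Appendix E proves Theorem 8 and Corollary 9.

We write $\sigma$ for the uniform probability on the unit sphere $S^{n-1}\subset\mathbb R^n$, with $n\ge2$. Distances on the sphere are geodesic. The measure of a cap of angular radius $x$ is denoted by $\operatorname{cap}(x)$, extended by $0$ for $x\le0$ and by $1$ for $x\ge\pi$. Its derivative on $(0,\pi)$ is proportional to $\sin^{n-2}x$. We write $\gamma$ for the standard Gaussian measure and $\Phi$ for the standard normal distribution function.

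We use three classical inequalities. The first two can be found in Ledoux (2001). Below, $A^t$ is the open $t$-neighborhood of $A$.

- **Spherical isoperimetry (Lévy, Schmidt).** If $\sigma(A)=\operatorname{cap}(a)$ with $a\in(0,\pi]$, then $\sigma(A^t)\ge\operatorname{cap}(a+t)$.
- **Gaussian isoperimetry (Borell, Sudakov–Tsirelson).** We have $\Phi^{-1}(\gamma(A^t))\ge\Phi^{-1}(\gamma(A))+t$.
- **Ehrhard's inequality (1983).** For non-empty open convex sets $A,B$ and $s\in(0,1)$,
$$
\Phi^{-1}\big(\gamma(sA+(1-s)B)\big)\ge s\,\Phi^{-1}(\gamma(A))+(1-s)\,\Phi^{-1}(\gamma(B)).
$$

## Appendix B. Tangent Discs

Throughout this appendix, $n>R$. For $\theta\in S^{n-1}$ and a closed set $G\subset\mathbb R^n$, define the *tangent distance*
$$
\rho(\theta,G)=\inf\{|v|:\ v\perp\theta,\ \theta+v\in G\}.
$$
Fix $r>0$ and let $\beta=\arctan r\in(0,\pi/2)$. The tangent disc at $\theta$ is $D_\theta=\{\theta+v:v\perp\theta,\ |v|\le r\}$. The directions whose disc misses $G$ form the open set
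$$
\mathcal M(G)=\{\theta:\ D_\theta\cap G=\emptyset\}=\{\theta:\ \rho(\theta,G)>r\}.
$$

### B.1 Separation and Packing

**Lemma 10.** If $\theta$ and $\theta'$ are at distance at most $2\beta$, then $D_\theta\cap D_{\theta'}\ne\emptyset$.

*Proof.* Let $2\alpha<\pi$ be their distance, and let $x=(\theta+\theta')/(1+\langle\theta,\theta'\rangle)$. Then $\langle x,\theta\rangle=\langle x,\theta'\rangle=1$ and $|x|^2=1/\cos^2\alpha$. Hence $x-\theta$ is orthogonal to $\theta$ and has norm $\tan\alpha\le r$. The same holds for $\theta'$. ∎

**Lemma 11.** Let $\omega\in[\pi/2,\pi)$. Let $A_1,\dots,A_m\subset S^{n-1}$ be measurable sets at mutual distances at least $2\beta$, with $\sigma(A_j)\le\operatorname{cap}(\omega-\beta)$ for all $j$. Then
$$
\sum_j\sigma(A_j)\le\operatorname{cap}(\omega-\beta)+\operatorname{cap}(\pi-\omega-\beta).
$$

*Proof.* Discard the null sets and write $\sigma(A_j)=\operatorname{cap}(a_j)$ with $0<a_j\le\omega-\beta$. Let $p_j=\operatorname{cap}(a_j+\beta)$ and $p=\operatorname{cap}(\omega)\ge1/2$, so that $p_j\le p$. The neighborhoods $A_j^\beta$ are disjoint, so isoperimetry gives $\sum_jp_j\le1$. Thus $(p_j)$ is weakly majorized by $(p,1-p,0,\dots,0)$.

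Define $h$ on $[0,1]$ by $h(\operatorname{cap}(x))=\operatorname{cap}(x-\beta)$ for $x\in[0,\pi]$. This function is continuous and $h(0)=0$. Its derivative at $\operatorname{cap}(x)$ is zero for $x<\beta$, and for $\beta<x<\pi$ it equals
$$
\Big(\frac{\sin(x-\beta)}{\sin x}\Big)^{n-2}=(\cos\beta-\sin\beta\cot x)^{n-2}.
$$
This expression is non-negative and non-decreasing in $x$. Hence $h$ is convex and non-decreasing, and weak majorization yields
$$
\sum_j\sigma(A_j)=\sum_jh(p_j)\le h(p)+h(1-p).
$$
Since $1-p=\operatorname{cap}(\pi-\omega)$, this is the claim. ∎

### B.2 A Single Flat

Let $F\subset\mathbb R^n$ be a flat of codimension $R$ at distance $d$ from the origin. By rotation invariance, the law of $\rho(\theta,F)$ under $\sigma$ depends only on $(n,R,d)$. We denote it by $\nu_{n,R}(d)$.

**Lemma 12.**

1. Let $F$ be a hyperplane at distance $d<1$ from the origin, and let $\omega=\arccos(-d\cos\beta)\in[\pi/2,\pi-\beta)$. Then $\mathcal M(F)$ is the union of two caps at distance $2\beta$ from each other, with radii $\omega-\beta$ and $\pi-\omega-\beta$.
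2. The law $\nu_{n,R}(d)$ is stochastically non-decreasing in $d\ge0$.

*Proof.* **(1)** Write $F=\{x:d+\langle w,x\rangle=0\}$ with $|w|=1$. Let $\psi\in[0,\pi]$ be the angle between $\theta$ and $w$. On $D_\theta$, the function $d+\langle w,\cdot\rangle$ ranges over the interval with endpoints
$$
d+\cos\psi\mp r\sin\psi=\frac{\cos(\psi\pm\beta)-\cos\omega}{\cos\beta}.
$$
Since $\psi+\beta<2\pi-\omega$, the lower endpoint is positive if and only if $\psi<\omega-\beta$. Since $\psi-\beta>-\omega$, the upper endpoint is negative if and only if $\psi>\omega+\beta$. These two conditions describe the two caps.

**(2)** First let $R=1$. Then $\rho(\theta,F)=|d+\xi|/\sqrt{1-\xi^2}$ with $\xi=\langle w,\theta\rangle$.

For $d\le d'<1$, apply Lemma 11 to the two caps associated with $d$, using the angle $\omega'\ge\omega$ associated with $d'$. By (1), this shows that $\nu_{n,1}(d')$ gives at least as much mass to $(r,\infty)$ as $\nu_{n,1}(d)$. Since $r>0$ is arbitrary, we obtain monotonicity on $[0,1)$. It extends to $[0,1]$ because stochastic order is preserved under weak limits. On $[1,\infty)$, the quantity $|d+\xi|$ is increasing in $d$ for each $\xi$.

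For general $R$, take $F=\{x:(x_1,\dots,x_R)=de_1\}$ and $u=(\theta_1,\dots,\theta_R)$. Almost surely $|u|<1$, and the least-norm formula gives
$$
\rho(\theta,F)^2=(de_1-u)^\top(I_R-uu^\top)^{-1}(de_1-u)=d^2-1+\frac{(1-d\theta_1)^2}{1-|u|^2}.
$$
Let $s=(1-\theta_2^2-\dots-\theta_R^2)^{1/2}$ and $\xi=-\theta_1/s$. The variable $\xi$ is independent of $s$ and is distributed as a coordinate of a uniform point of $S^{n-R}$. Substituting $1-|u|^2=s^2(1-\xi^2)$, we obtain
$$
\rho(\theta,F)^2=\frac1{s^2}-1+\frac1{s^2}\cdot\frac{(sd+\xi)^2}{1-\xi^2}.
$$
Given $s$, this is an increasing function of a variable with law $\nu_{n-R+1,1}(sd)$. As $n-R+1\ge2$, the case $R=1$ concludes the proof. ∎

### B.3 Many Regions

**Lemma 13.** Let $P_1,\dots,P_m$ be disjoint, open, proper subsets of $\mathbb R^n$. Assume that every point outside $P_i$ belongs to a flat of codimension $R$ disjoint from $P_i$. Let $d=\max_i\operatorname{dist}(0,P_i^c)$. Then, under $\sigma$, the variable $\max_i\rho(\theta,P_i^c)$ is stochastically dominated by $\nu_{n,R}(d)$.

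*Proof.* Fix $r>0$ and let $A_i=\mathcal M(P_i^c)=\{\theta:D_\theta\subset P_i\}$. By Lemma 10, these sets are at mutual distances at least $2\beta$.

For each $i$, take a point of $P_i^c$ closest to the origin, and a flat $F_i\subset P_i^c$ of codimension $R$ through that point. Then $\operatorname{dist}(0,F_i)\le d$ and $A_i\subset\mathcal M(F_i)$. By Lemma 12(2), it suffices to find one index $i$ such that
$$
\sum_j\sigma(A_j)\le\sigma(\mathcal M(F_i)).
\tag{2}
$$

*Case $d\ge1$.* Some $P_i$ contains the open unit ball. The other regions are open and disjoint from that ball, so they contain no point of the sphere. Hence $A_j=\emptyset$ for $j\ne i$, and (2) holds.

*Case $d<1$.* Relabel the sets so that $A_1$ has the largest measure. Then
$$
\sigma(A_j)\le\operatorname{cap}(\pi/2-\beta)\qquad\text{for all }j\ge2.
$$
Otherwise, by isoperimetry, the disjoint sets $A_1^\beta$ and $A_j^\beta$ would both have measure greater than $1/2$.

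Choose a hyperplane $F'\supset F_1$. Its distance to the origin is less than one, and $\mathcal M(F')\subset\mathcal M(F_1)$. Let $\omega$ be the angle, and $U_+,U_-$ the two caps, given by Lemma 12(1) for $F'$. The sets
$$
A_1\cap U_+,\qquad A_1\cap U_-,\qquad A_2,\ \dots,\ A_m
$$
are at mutual distances at least $2\beta$. Each has measure at most $\operatorname{cap}(\omega-\beta)$, because $\omega\ge\pi/2$. Lemma 11 gives
$$
\sigma\big(A_1\cap\mathcal M(F')\big)+\sum_{j\ge2}\sigma(A_j)\le\sigma(\mathcal M(F')).
$$
Since $A_1\subset\mathcal M(F_1)$, we also have
$$
\sigma\big(A_1\setminus\mathcal M(F')\big)\le\sigma(\mathcal M(F_1))-\sigma(\mathcal M(F')).
$$
Adding these two inequalities proves (2) with $i=1$. ∎

## Appendix C. Comparison in Reverse Time

We may assume that some answer is wrong. Each wrong region is disjoint from a fixed flat of codimension $R$ through $\mu$, so $W_n$ is almost surely finite for $n>R$.

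Let $\mathcal G_n$ be the $\sigma$-algebra generated by $(\bar X_n,V_n,X_{n+1},X_{n+2},\dots)$. These $\sigma$-algebras decrease with $n$, and $W_n$ is $\mathcal G_n$-measurable. We use two elementary facts.

**(a)** For any matrix $Y$, we have $\|x\|_{(YY^\top)^{-1}}=\inf\{|v|:Yv=x\}$.

**(b)** Let $\varphi:\mathbb R^n\to\mathbb R^K$ be affine, with $n>R$. The sets $\varphi^{-1}(C_i)$ are open and disjoint, and they satisfy the assumption on flats in Lemma 13. Indeed, if $\varphi(v)\notin C_i$, take a flat of codimension $R$ through $\varphi(v)$ that misses $C_i$. Its preimage is a flat through $v$ of codimension at most $R$, which contains a flat through $v$ of codimension exactly $R$.

We call *reference problem* the case $K=R$, $\mu=0$, $\Sigma=I_R$, with the single region $\mathbb R^R\setminus\{0\}$. In that problem, $W_n=H_n$.

**Lemma 14.** Let $n>R$ and $\kappa_n=\sqrt{(n-1)/(n+1)}$.

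1. The variable $W_n/\sqrt{n-1}$ is stochastically dominated by $\nu_{n,R}(0)$.
2. Conditionally on $\mathcal G_{n+1}$, the variable $W_n/\kappa_n$ is stochastically dominated by $\nu_{n,R}(W_{n+1})$.

For the reference problem, both statements are equalities in law.

*Proof.* **(1)** Let $Y$ be the $K\times n$ matrix with columns $X_t-\mu$, and let $\theta=(1,\dots,1)/\sqrt n$. Then
$$
\bar X_n=\mu+\frac{Y\theta}{\sqrt n},\qquad(n-1)V_n=Y(I_n-\theta\theta^\top)Y^\top .
$$
The law of $Y$ is invariant under right multiplication by orthogonal matrices. The law of $(\bar X_n,V_n)$ is therefore unchanged if $\theta$ is replaced by a uniform point of $S^{n-1}$ independent of $Y$.

Condition on $Y$. Set $\varphi(v)=\mu+Yv/\sqrt n$, and let $P_i=\varphi^{-1}(C_i)$ for each wrong answer $i$. By (a),
$$
T_n(i)=\sqrt{n-1}\,\rho(\theta,P_i^c).
$$
No $P_i$ contains the origin, since $\varphi(0)=\mu$. By (b), Lemma 13 applies with $d=0$.

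**(2)** Now let $Y$ be the $K\times n$ matrix whose columns are the Helmert contrasts
$$
Y_k=\sqrt{\tfrac{k}{k+1}}\,(\bar X_k-X_{k+1}),\qquad k=1,\dots,n.
$$
They are i.i.d. $\mathcal N(0,\Sigma)$ and independent of $\Xi=(\bar X_{n+1},X_{n+2},X_{n+3},\dots)$. They satisfy
$$
nV_{n+1}=YY^\top,\qquad
\bar X_n=\bar X_{n+1}+\frac{Y_n}{\sqrt{n(n+1)}},\qquad
(n-1)V_n=YY^\top-Y_nY_n^\top .
$$
The $\sigma$-algebra $\mathcal G_{n+1}$ is generated by $(YY^\top,\Xi)$. By rotation invariance, $(Y_n,YY^\top,\Xi)$ has the same law as $(Y\theta,YY^\top,\Xi)$, where $\theta$ is an independent uniform point of $S^{n-1}$.

Make this replacement and condition on $(Y,\Xi)$. Set $\varphi(v)=\bar X_{n+1}+Yv/\sqrt{n(n+1)}$, and let $P_i=\varphi^{-1}(C_i)$ for each wrong answer $i$. Then $\bar X_n=\varphi(\theta)$ and $(n-1)V_n=Y(I_n-\theta\theta^\top)Y^\top$. By (a),
$$
T_{n+1}(i)=\operatorname{dist}(0,P_i^c),\qquad T_n(i)=\kappa_n\,\rho(\theta,P_i^c).
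$$
Lemma 13 applies with $d=W_{n+1}<\infty$. The resulting bound is $\mathcal G_{n+1}$-measurable, so it also holds conditionally on $\mathcal G_{n+1}$.

In the reference problem, $Y$ has rank $R$ almost surely in both constructions. The only set $P_i^c$ is then a flat of codimension $R$, which gives the equalities. ∎

**Proof of Theorem 4.** We use the standard comparison argument for monotone Markov kernels (Kamae et al., 1977). Define $u_{R+1}(d)=\mathbf 1\{d>b_{R+1}\}$ and, for $n>R$,
$$
u_{n+1}(d)=
\begin{cases}
1&\text{if }d>b_{n+1},\\[2pt]
\displaystyle\int u_n(\kappa_nx)\,\nu_{n,R}(d)(\mathrm dx)&\text{otherwise.}
\end{cases}
$$
By Lemma 12(2) and induction, each $u_n$ is non-decreasing with values in $[0,1]$.

Let $\mathcal E_n=\{\exists m\in\{R+1,\dots,n\}:W_m>b_m\}$. We claim that
$$
\mathbb P(\mathcal E_n\mid\mathcal G_n)\le u_n(W_n).
\tag{3}
$$
This is an equality for $n=R+1$. Assume it holds at time $n$. On the event $\{W_{n+1}>b_{n+1}\}$, both sides equal one at time $n+1$. On its complement, the inclusion $\mathcal G_{n+1}\subset\mathcal G_n$ and Lemma 14(2) give
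$$
\mathbb P(\mathcal E_{n+1}\mid\mathcal G_{n+1})
=\mathbb P(\mathcal E_n\mid\mathcal G_{n+1})
\le\mathbb E[u_n(W_n)\mid\mathcal G_{n+1}]
\le u_{n+1}(W_{n+1}).
$$
This proves (3). For the reference problem, every step is an equality. Using Lemma 14(1), we conclude that for every $N>R$,
$$
\mathbb P(\mathcal E_N)\le\mathbb E[u_N(W_N)]\le\mathbb E[u_N(H_N)]=\mathbb P(\exists n\in\{R+1,\dots,N\}:H_n>b_n).
$$
Letting $N\to\infty$ completes the proof. ∎

**Proof of Corollary 5.** Sufficiency follows from Theorem 4. In the reference problem, the rule errs exactly when $(H_n)$ crosses the boundary, which gives necessity. The same is true for $R=1$ and two arms with equal means, since both answers are then wrong and $W_n$ is the absolute paired $t$-statistic. ∎

Ties are not essential to this converse. Suppose that $b_n>0$ for all $n$. Consider three arms with observations
$$
(\eta+\eta G_1,\ \ G_0+\eta G_2,\ \ -G_0+\eta G_3),
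$$
where $\eta>0$ and the $G_j$ are independent standard normal variables. Arm 1 is the unique best arm. As $\eta\to0$, at each fixed time, its margin tends almost surely to zero, while $W_n$ tends to the absolute $t$-statistic of the stream of $G_0$. By Fatou's lemma, the lower limit of the error probability is at least $\mathbb P(\exists n>1:H_n>b_n)$.

**Proof of Corollary 6.** Fix $N$ and let $m>R$. Represent each $X_t$ as the average of $m$ i.i.d. $\mathcal N(\mu,m\Sigma)$ vectors. Apply Theorem 4 to this finer stream, with boundary $b_n$ at time $mn$ for $n\le N$, and $+\infty$ at all other times.

At time $mn$, the sample mean of the finer stream is $\bar X_n$. Its sample covariance divided by $m$ converges in probability to $\Sigma$ as $m\to\infty$. Hence the margins at times $m,2m,\dots,Nm$ converge jointly in law to $(W_n^\Sigma)_{n\le N}$. Likewise, $(H_{mn})_{n\le N}$ converges in law to $(\chi_n)_{n\le N}$, whose marginals have no atoms. Crossing the boundary is an open condition, so the portmanteau theorem gives the inequality up to time $N$. Let $N\to\infty$. ∎

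## Appendix D. Thresholds and Sample Complexity

**Proof of Lemma 3.** We may assume that $\mathbb E[\tau]<\infty$ and $\delta<1/2$. Let $\lambda\notin C_i$ and $\Sigma'=\Sigma+(\mu-\lambda)(\mu-\lambda)^\top$. Then
$$
\operatorname{KL}\big(\mathcal N(\mu,\Sigma),\mathcal N(\lambda,\Sigma')\big)=\tfrac12\log\big(1+\|\mu-\lambda\|^2_{\Sigma^{-1}}\big).
$$
The event $\{\tau<\infty,\ \hat\imath=i\}$ has probability at least $1-\delta$ under the first law and at most $\delta$ under the second. By Wald's identity and data processing (Kaufmann et al., 2016, Lemma 1), the product of $\mathbb E[\tau]$ and this divergence is at least the binary relative entropy $\operatorname{kl}(1-\delta,\delta)\ge\log(1/(2.4\delta))$. Taking the infimum over $\lambda$ concludes the proof. ∎

**Proof of Theorem 7.** *Correctness.* Let $\mathbb P_g$ be the law of a stream of conditionally i.i.d. $\mathcal N(m,I_R)$ vectors, with $m\sim\mathcal N(0,gI_R)$. Stack the first $n>R$ vectors as the rows of an $n\times R$ matrix. Its columns are independent with law $\mathcal N(0,\Psi)$, where $\Psi=I_n+g\mathbf 1\mathbf 1^\top$.

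By Chikuse (1990), the column space of such a matrix has density
$$
\det(\Psi)^{-R/2}\det(U^\top\Psi^{-1}U)^{-n/2}
$$
with respect to its law under $\mathbb P_0$, where $U$ is any orthonormal basis of that space. Let $z_n=\frac n2\log(1+H_n^2/(n-1))$. We have $\det\Psi=1+ng$ and
$$
\frac{|U^\top\mathbf 1|^2}{n}=\frac{H_n^2}{n-1+H_n^2}=1-e^{-2z_n/n},
\qquad
\det(U^\top\Psi^{-1}U)=1-\frac{g\,|U^\top\mathbf 1|^2}{1+ng}.
$$
The density is therefore $B_n(z_n;g)$.

The column space at time $n+1$ determines the one at time $n$. Hence these densities form a non-negative martingale of mean one under $\mathbb P_0$, in the filtration generated by the column spaces. So does their mixture $E_n(z_n)$. Ville's inequality gives
$$
\mathbb P_0\big(\exists n>R:\ z_n>c_R(n,\delta)\big)\le\delta,
$$
and Corollary 5 yields $\delta$-correctness.

*Sample complexity.* Let $\mu\in C_i$ and $0<\eta<D$. Set $\kappa=\frac12\log\big(1+\frac{(D-\eta)^2}{1+\eta}\big)$ and
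$$
\mathcal A_n=\big\{\|\bar X_n-\mu\|_{\Sigma^{-1}}\le\eta,\ \ V_n\preceq(1+\eta)\Sigma\big\}.
$$
By Chernoff bounds, $\mathbb P(\mathcal A_n^c)$ decays exponentially in $n$. On $\mathcal A_n$, we have $Z_n(i)\ge n\kappa$.

Keep only the term $k=0$ in $E_n$. Since $\frac{1+ne^{-2\kappa}}{1+n}\le e^{-2\kappa}(1+e^{2\kappa}/n)$, we obtain
$$
\log E_n(n\kappa)\ge n\kappa-\frac R2\log(1+n)-\frac{e^{2\kappa}}2-\log2 .
$$
This exceeds $\log(1/\delta)$ for all $n\ge n_\delta$, for some integer $n_\delta>R$ with $n_\delta\sim\log(1/\delta)/\kappa$ as $\delta\to0$. Therefore
$$
\mathbb E[\tau_\delta]\le n_\delta+\sum_{n>R}\mathbb P(\mathcal A_n^c).
$$
Divide by $\log(1/\delta)$, let $\delta\to0$, and then let $\eta\to0$. This gives the upper bound $T^\star$, and Lemma 3 gives the matching lower bound.

*Growth in $n$.* Let $x=ng$. The inequalities $-\log(1-y)\ge y$ and $1-e^{-y}\ge y-y^2/2$ give
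$$
\log B_n(z;g)\ge\frac{x}{1+x}\,z\Big(1-\frac zn\Big)-\frac R2\log(1+x).
$$
For large $n$, choose $k\le\log n$ such that $x=ne^{-k}\in[\log\log n,\ e\log\log n]$. The weight of this term in $E_n$ is at least $(2+\log n)^{-2}$. Hence $E_n((2+\eta)\log\log n)\to\infty$ for every $\eta>0$. ∎

## Appendix E. Independent Critical Values

**Proof of Theorem 8.** Fix a wrong answer $i$. We may assume that $C_i$ is non-empty. For $\ell\in L_i$, let $v_\ell>0$ be the standard deviation of $\ell(X)$. Write
$$
\ell(X)/v_\ell=m_\ell+\langle u_\ell,G\rangle,
$$
where $G\sim\gamma$, $|u_\ell|=1$ and $m_\ell=\ell(\mu)/v_\ell$. For $z\in\mathbb R^{L_i}$, define
$$
P(z)=\{x:\ m_\ell+\langle u_\ell,x\rangle>z_\ell\text{ for all }\ell\in L_i\},
\qquad
f(z)=\Phi^{-1}\big(\gamma(P(z))\big).
$$

We have $P(sz+(1-s)z')\supset sP(z)+(1-s)P(z')$. By Ehrhard's inequality, $f$ is concave on the open convex set $\{z:P(z)\ne\emptyset\}$, where it is finite. This set contains $0$, so there is a vector $w$ such that
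$$
f(z)\le f(0)-\langle w,z\rangle\qquad\text{for all }z,
$$
with the convention $f=-\infty$ when $P(z)$ is empty. Since $f$ is non-increasing in each coordinate, we have $w\ge0$.

For $t>0$, the set $P(-t\mathbf 1)$ contains the $t$-neighborhood of $P(0)$. Gaussian isoperimetry gives $f(-t\mathbf 1)\ge f(0)+t$, and therefore $\sum_\ell w_\ell\ge1$. Let $\bar w=w/\sum_\ell w_\ell$. This probability vector does not depend on $z$.

Because $i$ is wrong, some $m_\ell$ is non-positive. Hence $\gamma(P(0))\le1/2$, that is, $f(0)\le0$. For every $z\ge0$, we obtain
$$
\frac{\gamma(P(z))}{\gamma(P(0))}
\le\frac{\Phi(f(0)-\langle\bar w,z\rangle)}{\Phi(f(0))}
\le2\,\Phi(-\langle\bar w,z\rangle)
\le2\sum_\ell\bar w_\ell\,\Phi(-z_\ell).
$$
The second inequality holds because $\Phi$ is log-concave, so that $a\mapsto\Phi(a-y)/\Phi(a)$ is non-decreasing for $y\ge0$. The third holds because $y\mapsto\Phi(-y)$ is convex on $[0,\infty)$.

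Condition on the critical values, take $z_\ell=Q_\ell/v_\ell$, and integrate. By independence,
$$
\mathbb E[\Phi(-Q_\ell/v_\ell)]=\mathbb P(\ell(X)-\ell(\mu)>Q_\ell)\le\delta/2 .
$$
Since $\gamma(P(0))=\mathbb P(X\in C_i)$, this proves the first claim. The second follows by summing over the disjoint regions. ∎

**Proof of Corollary 9.** Write $\ell(x)=c_0+\sum_ac_ax_a$. Let $Q_\ell\ge0$ be the $(1-\delta/2)$-quantile of $\sum_ac_as_at_a/\sqrt{n_a}$ given the data. The family $(Q_\ell)$ depends only on the sample variances, so it is independent of $X$. Moreover, $\Pi(\ell>0)>1-\delta/2$ if and only if $\ell(X)>Q_\ell$.

To apply Theorem 8, it suffices by symmetry to check that
$$
\mathbb P\big(|\ell(X)-\ell(\mu)|>Q_\ell\big)\le\delta .
\tag{4}
$$
This is the result of Taraldsen (2026). For completeness we give a short proof, which like his uses a weighted geometric mean.

Let $v^2=\sum_ac_a^2\sigma_a^2/n_a$, and define
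$$
\pi_a=\frac{c_a^2\sigma_a^2}{n_av^2},\qquad U_a=\frac{s_a^2}{\sigma_a^2},\qquad G=\frac{\ell(X)-\ell(\mu)}{v}.
$$
Let $(G',U')$ be an independent copy of $(G,U)$. Given the data, $\sum_ac_as_at_a/\sqrt{n_a}$ has the law of $vG'(\sum_a\pi_aU_a/U_a')^{1/2}$. The event in (4) is therefore $\{p<\delta\}$, where
$$
p=\mathbb P\Big(G'^2\sum_a\pi_a\frac{U_a}{U'_a}\ge G^2\ \Big|\ G,U\Big)
\ \ge\
\mathbb P\Big(\frac{G'^2}{\prod_a(U'_a)^{\pi_a}}\ge\frac{G^2}{\prod_aU_a^{\pi_a}}\ \Big|\ G,U\Big)
$$
by the arithmetic–geometric mean inequality. The right-hand side is uniform on $[0,1]$, which proves (4).

Theorem 8 now gives the first claim. The second follows because $\Pi(C_i)\le\Pi(\ell>0)$ for every $\ell\in L_i$. ∎
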